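# Primal-dual nonlinear rescaling with dynamic weights for convex programs with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex programs with Lipschitz Hessians that satisfy the standard second order optimality conditions, Griva and Polyak gave a globally convergent primal-dual nonlinear rescaling method of Q-order 1.5, and Polyak later obtained order 2. Both rates are asymptotic. Under the same assumptions we give a method that, for $n$ variables and $m$ constraints, converges Q-quadratically after
$$\tilde O\big(\sqrt{\min\{m,n\}}\,(1+MR/\sigma)^{2/7}\big)$$
steps. In exact arithmetic each step has the cost of one dense Newton step. Here $M$ is a weighted Lipschitz constant of the Hessians, $R$ bounds the initial distance to the solution, and $\sigma$ is a quadratic growth constant. The symbol $\tilde O$ hides powers of the logarithms of $m$ and of the size and conditioning of the data.

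The main ingredient solves convex quadratically constrained problems, given bounds on a primal-dual solution, in $\tilde O(\sqrt{\min\{m,n\}})$ steps, with logarithmic dependence on the accuracy. This extends the iteration bound of Lee and Sidford from linear to convex quadratic constraints.

**Key words.** Nonlinear rescaling, modified barrier function, primal-dual, Lewis weights, complexity.

## 1. Introduction

Nonlinear rescaling (NR) methods work with the Lagrangian of an equivalent problem, obtained by transforming the constraints [18]. Their primal-dual versions apply Newton's method jointly to the stationarity condition and the multipliers update [20].

Griva and Polyak [8] tied the scaling parameter to a merit function. Under the standard second order optimality conditions their method, PDNRD, converges globally, and from some point on every Newton step reduces the error with Q-order 1.5. They call this final regime the "hot start". The local result was extended to equality constraints in [9], and the order was raised to 2 in [19]. For other methods, fast local convergence is known under weaker conditions (see e.g. [4]).

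These theorems leave open how many steps precede the hot start, and how that number grows with the number $m$ of constraints. Global bounds have been studied for Bregman augmented Lagrangian methods [12] and for the logarithmic barrier; the $\tilde O(\varepsilon^{-2/3})$ bound of [10] depends on $m$. The bounds of [6] count nonlinear subproblems that contain all the constraints.

The question is already substantial for convex quadratic constraints. Up to logarithms, the known iteration counts are:

- $\sqrt m$ for the logarithmic barrier [17];
- $(mn)^{1/4}$ for the volumetric-logarithmic barrier [1];
- $n$ for cutting plane methods [22].

The universal barrier [17] gives $\sqrt n$, but evaluating it requires volumes of convex bodies. Lee and Sidford [13] attained $\sqrt n$ with linear algebra alone when the constraints are linear. For the maximum of least squares losses, Manoj and Patel [15] obtained a count nearly independent of $m$, but polynomial in $1/\varepsilon$. We know of no earlier $\tilde O(\sqrt n)$ bound for convex quadratic constraints with steps of the usual Newton cost.

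We prove two main results.

The first (Theorem 2) is such a bound. The multipliers of the modified barrier Lagrangian are kept proportional to weights whose sum is $O(n)$. The new difficulty is that the gradient of a nonlinear constraint rotates as the iterate moves. We control this by giving each constraint one weight for its gradient and another for its suitably inflated curvature.

The second (Theorem 3) strengthens the main theorem of [8] under its own assumptions. It gives global convergence, Q-order 2, and an explicit bound on the number of steps before the hot start. For fixed $MR/\sigma$ this bound is only polylogarithmic in $m$. The order 2 and the exponent $2/7$ [11, 16] are known; the dependence on $m$ and $n$ is our contribution.

Section 2 contains the assumptions. Section 3 treats the local primal-dual step. Section 4 introduces the weights and solves quadratically constrained problems. Section 5 assembles the globally convergent method, and Section 6 discusses its limitations.

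## 2. The problem and the standing assumptions

Let $f$ be convex and $c_1,\dots,c_m$ concave, all twice differentiable on $\mathbb R^n$, with $m\ge1$. We study
$$(\mathcal P)\qquad f^*=\min\{f(x)\mid c_i(x)\ge0,\ i=1,\dots,m\}.$$
We write $L(x,\lambda)=f(x)-\lambda^Tc(x)$, $c^-=\max\{-c,0\}$, $\Lambda=\operatorname{diag}\lambda$, $y=(x,\lambda)$ and $\bar n=\min\{m,n\}$. Unmarked norms are Euclidean or spectral. We use the following assumptions.

**A.** There is a Karush-Kuhn-Tucker pair $y^*=(x^*,\lambda^*)$.

**B.** The Hessians $\nabla^2f$ and $\nabla^2c_i$ are Lipschitz on $\mathbb R^n$, with constants $L_0$ and $L_i$.

**C.** The standard second order optimality conditions hold at $y^*$. That is, the active gradients are linearly independent, their multipliers are positive, and $\nabla^2_{xx}L(y^*)$ is positive definite on their orthogonal complement.

Assumption A follows from the solvability and Slater assumptions of [8].

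Fix a starting point $x^0$, feasible or not, and positive numbers
$$R\ge\|x^0-x^*\|,\qquad \rho\ge\|\lambda^*\|_1,\qquad M\ge L_0+2\rho\max_{i\ge1}L_i. \tag{2.1}$$
We measure primal accuracy by the convex function
$$F(x)=f(x)+2\rho\|c^-(x)\|_\infty .$$
Since $c_i+2c_i^-=|c_i|$,
$$F(x)-f^*\ \ge\ [L(x,\lambda^*)-f^*]+\sum_i\lambda_i^*|c_i(x)|, \tag{2.2}$$
and both terms on the right are nonnegative. We also have $f(x)-f^*\ge-\rho\|c^-(x)\|_\infty$. Hence $F(x)\le f^*+\varepsilon$ implies $|f(x)-f^*|\le\varepsilon$ and $c_i(x)\ge-\varepsilon/\rho$ for all $i$.

We further define the map $\Phi$ and, for $\lambda\ge0$, the merit function $\nu$:
$$\Phi(y)=\begin{bmatrix}\nabla_xL(y)\\ \Lambda c(x)\end{bmatrix},\qquad \nu(y)=\|\nabla_xL(y)\|+\|c^-(x)\|_\infty+\sum_i\lambda_i|c_i(x)| .$$
Note that $\|\Phi(y)\|\le\nu(y)$.

**Lemma 1.** *Under A–C the matrix $\Phi'(y^*)$ is nonsingular, and there is $\sigma>0$ such that*
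$$F(x)-f^*\ge\sigma\|x-x^*\|\min\{\|x-x^*\|,R\}\qquad\text{for all }x. \tag{2.3}$$

*Proof.* Let $\Phi'(y^*)(u,v)=0$. The last $m$ equations give $v_i=0$ for inactive $i$ and $\nabla c_i(x^*)^Tu=0$ for active $i$. Multiplying the first $n$ equations by $u^T$ gives $u^T\nabla^2_{xx}L(y^*)u=0$. Thus $u=0$, and then $v=0$ by linear independence.

Suppose that $x_j\to x^*$, $x_j\neq x^*$, and $F(x_j)-f^*=o(\|x_j-x^*\|^2)$. Let $u$ be a limit point of $(x_j-x^*)/\|x_j-x^*\|$. By (2.2), $u$ is orthogonal to the active gradients and $u^T\nabla^2_{xx}L(y^*)u=0$, which contradicts C. So $F$ grows quadratically near $x^*$. By convexity, $(F(x)-f^*)/\|x-x^*\|$ is nondecreasing along rays from $x^*$, and (2.3) follows. ∎

Two further numbers will appear only under logarithms.

- $Q_0\ge2$ bounds $m,R,\rho,1/\rho,M$, all $|c_i(x^0)|$, and the norms of the gradients and Hessians of $f$ and the $c_i$ at $x^0$.
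- Under C, $Q\ge Q_0$ also bounds $1/R$, $\sigma$, $1/\sigma$ and $\|\Phi'(y^*)^{-1}\|$.

We count work in *elementary steps*. An elementary step forms and inverts one positive definite matrix of order at most $n+2$. It uses $O(mn^2+n^3)$ exact real operations, including powers, and $O(1)$ evaluations of the functions and their first two derivatives. This is the cost of one step of [8] on dense data. All constants in $O(\cdot)$ are absolute.

## 3. Modified barrier Lagrangian and the local primal-dual step

For the transformation $\psi(t)=\ln(1+t)$ of [18], the NR Lagrangian is
$$\mathcal L(x,\lambda,k)=f(x)-k^{-1}\sum_i\lambda_i\ln(1+kc_i(x)).$$
A proximal NR step from $y$ solves
$$\nabla_xL(\hat x,\hat\lambda)+k^{-1}(\hat x-x)=0,\qquad \hat\lambda_i=\lambda_i/(1+kc_i(\hat x)).$$
Clearing the denominators, as is usual in primal-dual interior methods, turns this system into $\Phi(\hat y)+k^{-1}(\hat y-y)=0$.

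For $\lambda\ge0$ and $\nu(y)>0$ we choose $k=1/(2\nu(y))$ and make one Newton step:
$$\big(\Phi'(y)+2\nu(y)I\big)\Delta y=-\Phi(y),\qquad \hat y=(x+\Delta x,\ \max\{\lambda+\Delta\lambda,0\}). \tag{3.1}$$
Since $c_i(x)+2\nu>0$, we can eliminate $\Delta\lambda$. This leaves the positive definite matrix
$$\nabla^2_{xx}L+2\nu I+\sum_i\frac{\lambda_i}{c_i+2\nu}\nabla c_i\nabla c_i^T .$$
Thus (3.1) is always defined and is one elementary step.

We need the region of fast convergence to have size at least $Q^{-O(1)}$. We write $a\lesssim b$ for $a\le Q^{O(1)}b$. We call a quantity *small* if it is at most $Q^{-c}$ for a sufficiently large absolute constant $c$. By B, the maps $\Phi$, $\Phi'$ and $\nu$ have Lipschitz constants $\lesssim1$ within distance 1 of $y^*$.

**Lemma 2.** *Let A–C hold.*

1. *If $\|x-x^*\|$ is small, then $\|\lambda-\lambda^*\|\lesssim\|\Phi(x,\lambda)\|+\|x-x^*\|$ for every $\lambda\in\mathbb R^m$.*
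2. *If $\lambda\ge0$ and $\nu(y)$ is small, then $\|y-y^*\|\lesssim\nu(y)\lesssim\|y-y^*\|$.*

*Proof.* 1) We have $\Phi(x,\lambda)-\Phi(x,\lambda^*)=J(x)(\lambda-\lambda^*)$, where $J(x)$ consists of the last $m$ columns of $\Phi'$. The least singular value of $J(x^*)$ is at least $1/Q$, so that of $J(x)$ is at least $1/(2Q)$. It remains to use $\|\Phi(x,\lambda^*)\|\lesssim\|x-x^*\|$.

2) Put $t=\|x-x^*\|$. Convexity gives $f^*\ge L(x^*,\lambda)\ge L(x,\lambda)-\nu t$. With (2.3) this yields
$$\sigma t\min\{t,R\}\le F(x)-f^*\le(1+2\rho+t)\nu .$$
For small $\nu$ we get $t<R$, and then $t\lesssim\sqrt\nu$. By part 1, $\|y-y^*\|$ is small. Taylor's formula now gives $\|y-y^*\|\le2Q\|\Phi(y)\|\le2Q\nu$. The other inequality is the Lipschitz property of $\nu$. ∎

**Theorem 1.** *Under A–C there is $\nu_0=Q^{-O(1)}\le1/2$ such that, whenever $\lambda\ge0$ and $0<\nu(y)\le\nu_0$, the step (3.1) satisfies*
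$$\|\hat y-y^*\|\le\frac{\|y-y^*\|^2}{\nu_0},\qquad \nu(\hat y)\le\frac{\nu(y)^2}{2\nu_0}. \tag{3.2}$$

*Proof.* Let $\nu(y)$ be small. By Lemma 2 the matrix $\mathcal N=\Phi'(y)+2\nu(y)I$ is within $1/(2Q)$ of $\Phi'(y^*)$, so $\|\mathcal N^{-1}\|\le2Q$. Moreover,
$$y+\Delta y-y^*=\mathcal N^{-1}\big[\Phi'(y)(y-y^*)-\Phi(y)+2\nu(y)(y-y^*)\big],$$
and the bracket has norm $\lesssim\|y-y^*\|^2$. Taking the positive part does not increase the distance to $\lambda^*$. Therefore
$$\nu(\hat y)\lesssim\|\hat y-y^*\|\lesssim\|y-y^*\|^2\lesssim\nu(y)^2 .$$
Both estimates follow with $\nu_0=Q^{-c}$ for a large absolute $c$. ∎

## 4. NR method with dynamic weights

In this section $f$ is a convex quadratic and the $c_i$ are concave quadratics. Assumptions A and C are not needed, and $\rho>0$ is arbitrary. We minimize $F$ over a ball $\mathcal B=\{x:\|x-\bar x\|\le\Delta\}$.

Let $\Gamma>0$ bound
$$|\varphi(\bar x)|+\Delta\|\nabla\varphi(\bar x)\|+\Delta^2\|\nabla^2\varphi\|$$
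for $\varphi=f-f(\bar x)$ and for every $\varphi=2\rho c_i$. Divide these functions by $\Gamma$ and map $\mathcal B$ to the unit ball. We may then assume that $F=f+\|c^-\|_\infty$, that $|f|,|c_i|\le1$ on the ball, and that their gradients at $0$ have norm at most 1.

Put $z=(x,t,\tau)\in\mathbb R^d$ with $d=n+2$, and let $l=m+4$. Consider the concave quadratics
$$q_i=c_i(x)+t\quad(i\le m),$$
$$q_{m+1}=t,\qquad q_{m+2}=\tau-f(x),\qquad q_{m+3}=1-\|x\|^2,\qquad q_{m+4}=5-t-\tau .$$
The set $\mathcal D=\{z:q_i(z)>0,\ i\le l\}$ has diameter less than 9. It contains $z^0=(0,2,2)$, where all $q_i\ge1$.

Let $b^Tz=t+\tau$. Then $F(x)\le b^Tz$ on $\mathcal D$, and the minimum of $b^Tz$ over $\overline{\mathcal D}$ equals $\min_{\mathcal B}F$.

For $z\in\mathcal D$ define
$$a_i=-\nabla q_i/q_i,\qquad C_i=-\nabla^2q_i/q_i\succeq0 .$$
A dot denotes the derivative along a direction $u$. Since the $q_i$ are quadratic,
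$$\dot a_i=(a_i^Tu)a_i+C_iu,\qquad \dot C_i=(a_i^Tu)C_i. \tag{4.1}$$
Given positive weights $w_i(z)$, set
$$G(z)=\sum_iw_ia_i,\qquad H(z)=\sum_iw_i(a_ia_i^T+C_i).$$
The last four constraints make $H$ positive definite. We write $\|u\|_z=(u^TH(z)u)^{1/2}$, and $\|\cdot\|_z^*$ for the dual norm.

We shall follow approximate solutions of $\mu^{-1}b+G(z)=0$ as $\mu\to0$. The $x$-component of this equation reads
$$\nabla_x\mathcal L(x,\lambda,k)+\omega x=0,\qquad k=1/t,\qquad \lambda_i=kw_i\,q_{m+2}/w_{m+2},$$
with some $\omega>0$. Thus $x$ minimizes a regularized NR Lagrangian, and the scaling parameter is updated by the Newton step itself. The multipliers follow the weights instead of the classical NR update, so this phase is a weighted path-following method in the sense of [13].

**Choice of the weights.** If $m\le n$, take $w_i=1$, $p=2$ and $W=l$.

If $m>n$, take
$$N=2l,\qquad p=\log_2(N(d+1)),\qquad \alpha=1/p,\qquad \beta=(16p)^2,\qquad W=2(d+1),$$
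and attach two matrices to each constraint:
$$B_i=a_ia_i^T,\qquad B_{l+i}=\beta C_i .$$
For $v\in\mathbb R^N_{++}$ put
$$K=\sum_jv_j^{1-\alpha}B_j\succ0,\qquad P_j=v_j^{1-\alpha}K^{-1/2}B_jK^{-1/2},\qquad \pi_j(v)=\operatorname{tr}P_j .$$
Then $\sum_jP_j=I$ and $\sum_j\pi_j=d$. We define $v(z)$ and $w(z)$ by
$$v_j=\pi_j(v)+1/N,\qquad w_i=2v_i+v_{l+i}. \tag{4.2}$$
In both cases $p\ge2$, $p=O(\ln(m+1))$ and $\sum_iw_i\le W=O(\bar n)$.

The $v_j$ are block Lewis weights (cf. [14]), regularized additively as in [2]. They can be computed by the multiplicative iteration of optimal design [3, 21]. The next lemma adapts the usual entropy argument for that iteration.

**Lemma 3.** *The first equation in (4.2) has a unique solution $v^*=v(z)$, which is smooth in $z$. Let $D(v)=\sum_jv_j^*\ln(v_j^*/v_j)$. If $v>0$, $\sum_jv_j=d+1$ and $v_j^+=\pi_j(v)+1/N$, then $\sum_jv_j^+=d+1$ and*
$$D(v^+)\le(1-\alpha)D(v).$$

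*Proof.* The equation is the stationarity condition of
$$\Psi(v)=\frac{\ln\det K}{1-\alpha}+\frac1N\sum_j\ln v_j-\sum_jv_j .$$
The first term is concave, so the Hessian of $\Psi$ is negative definite. Also $\Psi\to-\infty$ at the boundary of the orthant and at infinity. This gives existence and uniqueness, and the implicit function theorem gives smoothness. Clearly $\sum_jv_j^+=\sum_jv_j^*=d+1$.

Mark quantities at $v^*$ by a star, and let $X=(K^*)^{1/2}K^{-1}(K^*)^{1/2}$. Terms with the factor $\pi_j^*=0$ occur only for $B_j=0$ and are read as zero. For the other indices,
$$\frac{\pi_j}{\pi_j^*}=\Big(\frac{v_j}{v_j^*}\Big)^{1-\alpha}\frac{\operatorname{tr}(XP_j^*)}{\pi_j^*}.$$
Jensen's inequality in an eigenbasis of $X$, followed by $\Psi(v^*)\ge\Psi(v)$, gives
$$\sum_j\pi_j^*\ln\frac{\operatorname{tr}(XP_j^*)}{\pi_j^*}\ \ge\ \sum_j\operatorname{tr}(P_j^*\ln X)=\ln\frac{\det K^*}{\det K}\ \ge\ \frac{1-\alpha}N\sum_j\ln\frac{v_j}{v_j^*}.$$
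Hence $\sum_j\pi_j^*\ln(\pi_j/\pi_j^*)\ge-(1-\alpha)D(v)$. Finally, concavity of the logarithm gives $v_j^*\ln(v_j^+/v_j^*)\ge\pi_j^*\ln(\pi_j/\pi_j^*)$. Summing over $j$ completes the proof. ∎

Start the iteration at $v_j=(d+1)/N$, where $D\le(d+1)\ln N$. Pinsker's inequality gives $\|v-v^*\|_1^2\le2(d+1)D(v)$, and $v_j^*\ge1/N$. Therefore $O(p\ln(N/\eta))$ elementary steps produce weights $\tilde w$ with
$$|\tilde w_i-w_i|\le\eta w_i,\qquad i=1,\dots,l. \tag{4.3}$$

The next lemma is the core of the paper. It shows that the Jacobian of $G$ stays comparable to $H$, although the weights move with $z$.

**Lemma 4.** *Let $z\in\mathcal D$ and $\chi=128p^2$. There are matrices $S=S^T$ and $E$ such that, for every $u$ with $\|u\|_z=1$:*

(a) *$\|\sum_i\kappa_iw_ia_i\|_z^*\le\sqrt W\max_i|\kappa_i|$ for all real $\kappa_i$;*

(b) *$|a_i^Tu|\le32p$ and $u^TC_iu\le4$;*

(c) *$G'(z)=H+S+E$, with $0\preceq S\preceq2pH$ and $\|Eu\|_z^*\le1/2$;*

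(d) *$-\chi H\preceq\dot H\preceq\chi H$.*

*Proof.* Part (a) is the Cauchy-Schwarz inequality.

By (4.1), the derivative of $a_ia_i^T+C_i$ is
$$2(a_i^Tu)a_ia_i^T+(a_i^Tu)C_i+a_i(C_iu)^T+(C_iu)a_i^T .$$
It lies between the two matrices $\pm\big(2|a_i^Tu|+\sqrt{u^TC_iu}\big)(a_ia_i^T+C_i)$. Since $68p^2+64p+2\le\chi$, part (d) follows from (b) and the estimate
$$|\dot w_i|\le68p^2w_i. \tag{4.4}$$
For $m\le n$, parts (b), (c) and (4.4) are immediate, with $S=E=0$. So let $m>n$.

*Proof of (b).* Since $1/N\le v_j\le d+1$, we have $1/2\le v_j^\alpha\le2$. Consequently
$$\operatorname{tr}(K^{-1}B_j)=\pi_jv_j^{\alpha-1}\le2,\qquad K\preceq2\sum_jv_jB_j\preceq2\beta H. \tag{4.5}$$
Thus $B_j\preceq2K\preceq4\beta H$, which is (b).

*The rotation terms.* Define $s=\mathcal Au\in\mathbb R^N$ by $s_i=2a_i^Tu$ and $s_{l+i}=a_i^Tu$. With $V=\operatorname{diag}v$,
$$G=\mathcal A^Tv,\qquad \mathcal A^TV\mathcal A\preceq2H. \tag{4.6}$$
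By (4.1),
$$\dot B_i=s_iB_i+a_i(C_iu)^T+(C_iu)a_i^T,\qquad \dot B_{l+i}=s_{l+i}B_{l+i}.$$
For $j\le l$ put
$$\hat a_j=v_j^{(1-\alpha)/2}K^{-1/2}a_j,\qquad h_j=v_j^{(1-\alpha)/2}K^{-1/2}C_ju .$$
For $j>l$ put $\hat a_j=h_j=0$. Let $Z=\sum_j(\hat a_jh_j^T+h_j\hat a_j^T)$.

By (4.5), $\|C_j^{1/2}K^{-1}C_j^{1/2}\|\le2/\beta$. Hence $\|h_j\|^2\le(4v_j/\beta)\,u^TC_ju$ for $j\le l$. Using (b), $2v_j\le w_j$ and $\sum_j\hat a_j\hat a_j^T\preceq I$, we obtain
$$\|h_j\|^2\le\frac{16v_j}\beta,\qquad \sum_j\|h_j\|^2\le\frac2\beta,\qquad \|Z\|_F\le2\sqrt{2/\beta}. \tag{4.7}$$

*The derivative of the weights.* Let $\xi=V^{-1}\dot v$ and $\zeta=(1-\alpha)\xi+s$. Differentiating (4.2) gives
$$v_j\xi_j=\pi_j\zeta_j-\operatorname{tr}\Big(P_j\sum_{j'}\zeta_{j'}P_{j'}\Big)+e_j,\qquad e_j=2\hat a_j^Th_j-\operatorname{tr}(P_jZ). \tag{4.8}$$
We have $\|\hat a_j\|^2\le v_j$ and $\operatorname{tr}(P_jZ)^2\le v_j\operatorname{tr}(P_jZ^2)$. So (4.7) yields
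$$\|V^{-1/2}e\|\le2\sqrt{2/\beta}+\|Z\|_F\le\frac{\sqrt2}{4p}. \tag{4.9}$$

Write (4.8) as $V\xi=\Pi\zeta+e$, where $\Pi=\operatorname{diag}\pi-(\operatorname{tr}P_jP_{j'})_{j,j'}$. For every vector $\zeta$,
$$\zeta^T\Pi\zeta=\sum_j\pi_j\zeta_j^2-\Big\|\sum_j\zeta_jP_j\Big\|_F^2=\frac12\sum_{j,j'}\operatorname{tr}(P_jP_{j'})(\zeta_j-\zeta_{j'})^2\ge0. \tag{4.10}$$
Thus $\bar\Pi=V^{-1/2}\Pi V^{-1/2}$ satisfies $0\preceq\bar\Pi\preceq I$. The matrix $\mathcal R=(I-(1-\alpha)\bar\Pi)^{-1}$ commutes with $\bar\Pi$ and satisfies $0\prec\mathcal R\preceq pI$. Solving for $\xi$, we get
$$V^{1/2}\xi=\mathcal R\bar\Pi V^{1/2}\mathcal Au+\mathcal RV^{-1/2}e. \tag{4.11}$$

*Proof of (c).* We have $\dot G=Hu+\mathcal A^TV\xi$, and $e$ is linear in $u$. Put
$$S=\mathcal A^TV^{1/2}\mathcal R\bar\Pi V^{1/2}\mathcal A,\qquad Eu=\mathcal A^TV^{1/2}\mathcal RV^{-1/2}e .$$
By (4.6), $0\preceq S\preceq2pH$. By (4.6) and (4.9), $\|Eu\|_z^*\le\sqrt2\cdot p\cdot\sqrt2/(4p)=1/2$.

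*Proof of (4.4).* By (4.11), $\|V^{1/2}\xi\|\le2p$, and so $\|V^{1/2}\zeta\|\le3p$. Then (4.10) gives $\|\sum_j\zeta_jP_j\|_F\le3p$. Also $|s_j|\le64p$ by (b), and $|e_j|\le v_j/2$ by (4.7). Now (4.8) gives
$$\alpha v_j|\xi_j|\le\big(v_j-(1-\alpha)\pi_j\big)|\xi_j|\le v_j(64p+3p+\tfrac12).$$
Hence $|\xi_j|\le68p^2$, which implies (4.4). ∎

A standard argument [17] turns (d) into stability of the norm. If $\|u\|_z\le1/\chi$, then for $0\le s\le1$,
$$z+su\in\mathcal D,\qquad e^{-2\chi\|u\|_z}H(z)\preceq H(z+su)\preceq e^{2\chi\|u\|_z}H(z). \tag{4.12}$$
Indeed, let $u\ne0$. While the segment stays in $\mathcal D$, the function $\varphi(s)=\|u\|_{z+su}$ satisfies $|(1/\varphi)'|\le\chi/2$, so $\varphi(s)\le2\varphi(0)$. By (b), every $\ln q_i$ then has a bounded derivative, so the segment cannot reach the boundary. Integrating (d) gives (4.12).

Since $\mathcal D$ has diameter less than 9, (4.12) also gives
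$$\|g\|_z^*\le5\chi\|g\|\qquad\text{for all }g\in\mathbb R^d,\ z\in\mathcal D. \tag{4.13}$$

We now fix
$$\theta=\frac1{3p},\qquad \delta=\frac1{20\chi},\qquad \eta=\frac{\delta}{400p\sqrt W},\qquad \gamma=\frac{\theta\delta}{6\sqrt W},\qquad g_0=\frac{\theta\delta}{30\chi}.$$
Let $\tilde G$ and $\tilde H$ be formed with weights satisfying (4.3). The damped Newton step for the equation $g+G(z)=0$ is
$$z^+=z-\theta\tilde H^{-1}(g+\tilde G). \tag{4.14}$$
Including the computation of the weights, it takes $O(p^2)$ elementary steps.

**Lemma 5.** *Let $z\in\mathcal D$ and $\|g+G(z)\|_z^*\le\delta$.*

1. *We have $z^+\in\mathcal D$ and $\|g+G(z^+)\|_{z^+}^*\le(1-\theta/3)\delta$.*
2. *If $g=b/\mu$ with $\mu>0$, then $b^Tz\le b^Tz'+2W\mu$ for all $z'\in\overline{\mathcal D}$.*

*Proof.* Let $r=g+G(z)$, and choose coordinates in which $H(z)=I$.

1) By (4.3) and Lemma 4(a), $\|\tilde H-I\|\le\eta$ and $\|\tilde G-G\|\le\eta\sqrt W$. Hence
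$$z^+-z=-\theta(r+r'),\qquad \|r'\|\le4\eta\sqrt W=\frac{\delta}{100p}.$$
By (4.12), the segment $[z,z^+]$ lies in $\mathcal D$. On it, $H$ is within the factor $e^{0.101\theta}\le1.02$ of $I$.

By Lemma 4(c), the mean of $G'$ over the segment has the form $X+Y$, where $X$ is symmetric with spectrum in $[0.98,3p]$ and $\|Y\|\le0.51$. Therefore
$$g+G(z^+)=(I-\theta X)r-\theta Yr-\theta(X+Y)r'$$
has norm at most $(1-0.98\theta+0.51\theta+0.04\theta)\delta=(1-0.43\theta)\delta$. Passing to the norm at $z^+$ costs a factor of at most $e^{0.051\theta}$. Since $\theta\le1/6$, the claim follows.

2) Put $u=z'-z$ and $\varrho_i=1-a_i^Tu$. Since $q_i$ is quadratic,
$$\varrho_i=\frac{q_i(z')}{q_i(z)}+\frac12u^TC_iu\ \ge\ \frac12u^TC_iu\ \ge\ 0 .$$
Let $\Sigma=\sum_iw_i\varrho_i$. Then $G^Tu\le W-\Sigma$ and $\sum_iw_i|a_i^Tu|\le W+\Sigma$. By Lemma 4(b),
$$\|u\|_z^2\le32p\|u\|_z(W+\Sigma)+2\Sigma .$$
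It follows that $\|u\|_z\le32p(W+\Sigma)+\sqrt{2\Sigma}\le(W+\Sigma)/\delta$. Hence
$$\mu^{-1}b^T(z-z')=G^Tu-r^Tu\le(W-\Sigma)+(W+\Sigma)=2W .\qquad∎$$

Figure 1 states the method. It starts with the usual auxiliary path [17].

> **Step 1:** Set $z:=z^0$ and $g:=-\tilde G(z^0)$.
>
> **Step 2:** While $\|g\|>g_0$, make the step (4.14) and then set $g:=(1-\gamma)g$.
>
> **Step 3:** Make the step (4.14) and then set $g:=g_0b/\|b\|$.
>
> **Step 4:** While $\|g\|<2W\|b\|\Gamma/\varepsilon$, make the step (4.14) and then set $g:=(1+\gamma)g$.
>
> **Step 5:** Output $x$ in the original coordinates.

**Fig. 1.** The method with dynamic weights.

**Theorem 2.** *Let $f$ be a convex quadratic, let the $c_i$ be concave quadratics, and let $\rho,\varepsilon>0$. The method of Fig. 1 finds $x\in\mathcal B$ with $F(x)\le\min_{\mathcal B}F+\varepsilon$ in*
$$O\big(\sqrt{\min\{m,n\}}\ \ln^5(m+1)\,\ln(m+1+\Gamma/\varepsilon)\big)$$
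*elementary steps. If in addition A holds, $x^*\in\mathcal B$ and $\rho\ge\|\lambda^*\|_1$, then $|f(x)-f^*|\le\varepsilon$ and $c_i(x)\ge-\varepsilon/\rho$ for all $i$.*

*Proof.* We show that $\|g+G(z)\|_z^*\le\delta$ throughout. Initially this norm is at most $\eta\sqrt W\le\delta$. After each Newton step it is at most $\delta-\theta\delta/3$, by Lemma 5. It remains to bound the changes of $g$ in the same norm.

- In Steps 2 and 4, Lemma 4(a) gives $\|g\|_z^*\le2\sqrt W$. The change is at most $2\gamma\sqrt W=\theta\delta/3$.
- In Step 3, the change is at most $10\chi g_0=\theta\delta/3$, by (4.13).

This proves the invariant. At termination, part 2 of Lemma 5 bounds the normalized error by $\varepsilon/\Gamma$.

Since $\|a_i(z^0)\|\le\sqrt2$, initially $\|g\|\le3W$. The number of Newton steps is therefore
$$O\Big(\frac1\gamma\ln\frac{W(1+\Gamma/\varepsilon)}{g_0}\Big)=O\big(\sqrt W\,p^3\ln(m+1+\Gamma/\varepsilon)\big).$$
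Each takes $O(p^2)$ elementary steps. The last assertion was noted after (2.2). ∎

*Remark 1.* When all $C_i$ vanish, $e=0$ and (4.11) is essentially the derivative formula of [13]. Two devices handle curvature. The coefficients 2 and 1 in (4.2) are the powers of $1/q_i$ in $B_i$ and $B_{l+i}$, and this makes $S$ symmetric and positive semidefinite. The factor $\beta$ makes the nonsymmetric term $E$ small without increasing the total weight.

*Remark 2.* For dense data and $m\ge n$, the total cost is $\tilde O(mn^{5/2})$ operations. The logarithmic barrier method with the same linear algebra has the bound $\tilde O(m^{3/2}n^2)$.

## 5. Globally convergent method

We return to the general problem $(\mathcal P)$ and reduce it to quadratically constrained ones. The reduction combines known ideas: the acceleration of Monteiro and Svaiter [16], a fixed schedule as in Kovalev and Gasnikov [11], and the contracted subproblems and composite models of Doikov and Nesterov [5, 6]. We give a proof because our subproblems must be quadratic and are solved inexactly.

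**Lemma 6.** *Let A and B hold, and let $R,\rho,M$ satisfying (2.1) be given. For every $\varepsilon>0$, a point with $F(x)\le f^*+\varepsilon$ can be found in*
$$O\big(\sqrt{\bar n}\,(1+MR^3/\varepsilon)^{2/7}\ln^8(Q_0+1/\varepsilon)\big)$$
*elementary steps.*

*Proof.* Rescale $x$ and the functions so that $R=\varepsilon=1$. Then $M$ becomes $\kappa=MR^3/\varepsilon$. Put
$$T=\lceil(27\kappa)^{2/7}\rceil,\qquad A_s=(s/T)^3,\qquad \vartheta=10^{-4}T^{-3},\qquad x_0=z_0=x^0 .$$
At stage $s=1,\dots,T$ define, for $z\in\mathbb R^n$,
$$X_s(z)=\frac{A_{s-1}x_{s-1}+(A_s-A_{s-1})z}{A_s},\qquad U(z)=A_sF(X_s(z))+\tfrac12\|z-z_{s-1}\|^2 .$$
The function $U$ is 1-strongly convex.

The *model at $z'$* is obtained from $U$ by replacing $f$ and the $c_i$ with their second order Taylor polynomials at $X_s(z')$. Theorem 2 applies to it. Since $\kappa(A_s-A_{s-1})^3/A_s^2\le27\kappa/T^3\le\sqrt T$, the model differs from $U(z)$ by at most $\frac16\sqrt T\|z-z'\|^3$.

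A *model step from $z'$* minimizes the model, with accuracy $\vartheta$, over each ball centered at $z'$ whose radius is a power of two in $[\vartheta,10T]$. Among the resulting points and $z'$, it returns a point $z^+$ with the least value of $U$. Considering the smallest of these balls that contains $z$, we get
$$U(z^+)\le U(z)+3\sqrt T\|z-z'\|^3+2\vartheta\qquad\text{if }\|z-z'\|\le5T. \tag{5.1}$$

Stage $s$ makes model steps starting from $z_{s-1}$, until a step other than the first decreases $U$ by at most $\vartheta$. The last point is $z_s$, and $x_s=X_s(z_s)$.

Let $z_*$ minimize $U$, and put
$$d_s=\|z_*-z_{s-1}\|,\qquad V_s=A_s(F(x_s)-f^*)+\tfrac12\|z_s-x^*\|^2 .$$
We have $V_0\le1/2$. Assume inductively that $V_{s-1}\le1$. Strong convexity of $U$ and convexity of $F$ give
$$U(z_*)+\tfrac12\|z_*-x^*\|^2\le U(x^*)\le A_sf^*+V_{s-1}. \tag{5.2}$$
In particular, $d_s^2+\|z_*-x^*\|^2\le2$.

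*The length of a stage.* Let $e=U(z')-U(z_*)$ be the current gap. By (5.1) and monotonicity, after the first model step we always have
$$e\le3\sqrt Td_s^3+2\vartheta\le9\sqrt T,\qquad \|z'-z_*\|\le\sqrt{2e}\le5T .$$
Apply (5.1) to $z=z'+h(z_*-z')$ with $h=\frac15(1+Te)^{-1/4}$. Since $1+Te\le3(1+Td_s^2)^{3/2}$, the next gap satisfies
$$e^+\le(1-h/2)e+2\vartheta\le(1-\gamma_s)e+2\vartheta,\qquad \gamma_s=\frac1{14(1+Td_s^2)}\ge\frac1{42T}.$$
Within $O(\gamma_s^{-1}\ln(2T))$ steps the gap falls to $3\vartheta/\gamma_s$. After that, at most $3/\gamma_s$ steps can decrease it by more than $\vartheta$. So the stage has $O((1+Td_s^2)\ln(2T))$ model steps.

When the stopping test holds, the same recursion gives
$$U(z_s)-U(z_*)\le3\vartheta/\gamma_s\le126T\vartheta\le\tfrac12\omega^2,\qquad \omega=1/(6T).$$
Hence $\|z_s-z_*\|\le\omega$.

*Summation over the stages.* The last two bounds imply
$$A_sF(x_s)\le U(z_*)-\tfrac12d_s^2+\omega d_s+\tfrac12\omega^2,$$
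$$\tfrac12\|z_s-x^*\|^2\le\tfrac12\|z_*-x^*\|^2+\omega\|z_*-x^*\|+\tfrac12\omega^2 .$$
Add these inequalities, and use (5.2) and $d_s+\|z_*-x^*\|\le2$. This gives
$$V_s+\tfrac12d_s^2\le V_{s-1}+3\omega=V_{s-1}+\frac1{2T}.$$
Summation closes the induction and yields $V_T+\frac12\sum_sd_s^2\le1$. Since $A_T=1$, we have $F(x_T)\le f^*+1$.

There are $O(T\ln(2T))$ model steps in all, and each uses Theorem 2 $O(\ln(2T))$ times. In the original variables, all models are built within distance $O(TR)$ of $x^0$. By B, the ratio $\Gamma/\vartheta$ is therefore at most $(Q_0+1/\varepsilon)^{O(1)}$, and so is $T$. The stated bound follows. ∎

Figure 2 gives the complete algorithm. As in [8], the local step is tried first and kept if it reduces the merit function enough.

> **Step 1:** Set $y:=(x^0,0)$ and $j:=0$. Write $R_j=2^{-j}R$.
>
> **Step 2:** If $\nu(y)=0$, stop. Otherwise compute $\hat y$ by (3.1). If $\nu(\hat y)\le\nu(y)/2$, set $y:=\hat y$ and repeat Step 2.
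>
> **Step 3:** Apply Lemma 6 with starting point $x^j$, radius $R_j$ and accuracy $\sigma R_j^2/4$. Call the result $x^{j+1}$.
>
> **Step 4:** Let $\lambda^{j+1}$ be the positive part of the minimizer of $\|\Phi(x^{j+1},\lambda)\|^2+R_{j+1}^2\|\lambda\|^2$ over $\lambda\in\mathbb R^m$. Set $j:=j+1$.
>
> **Step 5:** If $\nu(x^j,\lambda^j)<\nu(y)$, set $y:=(x^j,\lambda^j)$. In either case go to Step 2.

**Fig. 2.** The globally convergent algorithm.

Step 4 is a regularized form of the multiplier estimate of Glad and Polak [7]. Its normal matrix is a positive diagonal matrix plus $\nabla c\,\nabla c^T$, where $\nabla c$ is the $m\times n$ Jacobian. By the Woodbury formula it takes one elementary step.

**Theorem 3.** *Let $(\mathcal P)$ satisfy A–C, and let $R,\rho,M,\sigma$ satisfy (2.1) and (2.3). After*
$$O\Big(\sqrt{\min\{m,n\}}\,\Big(1+\frac{MR}\sigma\Big)^{2/7}\ln^9Q\Big) \tag{5.3}$$
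*elementary steps, the algorithm of Fig. 2 performs only the steps (3.1). From then on (3.2) holds, so the iterates reach $y^*$ or converge to it Q-quadratically. For $0<\varepsilon\le1/2$, at most $\lceil\log_2\log_2(1/\varepsilon)\rceil$ further steps give $\nu(y)\le\varepsilon$.*

*A variant that is given none of $R,\rho,M,\sigma$ has the same properties, with $\ln^{14}Q$ in place of $\ln^9Q$.*

*Proof.* By induction and (2.3), $\|x^j-x^*\|\le R_j$. So every application of Lemma 6 is legitimate.

Let $\lambda$ be the minimizer from which $\lambda^j$ is obtained. Comparing it with $\lambda^*$ gives
$$\|\Phi(x^j,\lambda)\|\le\|\Phi(x^j,\lambda^*)\|+R_j\rho .$$
Once $R_j$ is small, Lemma 2 gives $\|\lambda^j-\lambda^*\|\lesssim R_j$, and hence $\nu(x^j,\lambda^j)\lesssim R_j$. Therefore $\nu(y)\le\nu_0$ after at most $O(\ln Q)$ passes through Steps 3–5.

In these passes, the data at $x^j$ and the inverse accuracy are at most $Q^{O(1)}$. The ratio $MR^3/\varepsilon$ of Lemma 6 equals $4MR_j/\sigma\le4MR/\sigma$. So the passes together cost at most (5.3).

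The value $\nu(y)$ starts at no more than $2Q$, never increases, and is at least halved by every accepted local step. Hence only $O(\ln Q)$ local steps, accepted or rejected, are made before $\nu(y)\le\nu_0$.

From then on, Theorem 1 shows that every local step is accepted. After $i$ such steps, $\nu(y)\le2\nu_0\,2^{-2^i}\le2^{-2^i}$. This proves the first part.

For the variant we use time sharing, as in Levin's universal search. For each $e\in\mathbb Z^4$, let a separate process repeat Steps 3–4 with $(R,\rho,M,\sigma)=(2^{e_1},\dots,2^{e_4})$. Its steps are defined for any positive parameters. At time $t=1,2,\dots$, process $e$ makes one elementary step if $(1+\|e\|_\infty)^5$ divides $t$. Every finished pair is passed to Steps 5 and 2, which act on a common $y$ and use no parameters.

Since $\sum_e(1+\|e\|_\infty)^{-5}<\infty$, the work up to time $t$ is $O(t)$, apart from the accepted local steps counted above.

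Replacing $M$ by $\max\{M,\sigma/R\}$ changes (5.3) only by a constant factor. Some process with $\|e\|_\infty=O(\ln Q)$ then has parameters that satisfy (2.1) and (2.3) and lie within constant factors of $R,\rho,M,\sigma$. That process is slowed by a factor $O(\ln^5Q)$, and the first part of the proof applies to it. ∎

## 6. Concluding remarks

Under the assumptions of [8], the hot start can be reached in a number of steps that grows like $\sqrt{\min\{m,n\}}$, up to logarithms, for fixed $MR/\sigma$. Apart from their influence on that ratio, nearly dependent active gradients and nearly active constraints affect only the logarithmic factor. For convex quadratic constraints, Theorem 2 needs no second order conditions at all.

The bounds concern the method constructed here, not the unmodified PDNRD method. They assume exact arithmetic. The constants and logarithmic powers are large, and we report no numerical experiments. When $MR/\sigma$ is very large, the $\tilde O(n)$ bound of cutting plane methods [22] is smaller than (5.3).

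We leave two questions open. One is whether the product in (5.3) can be replaced by the sum $\sqrt{\min\{m,n\}}+(MR/\sigma)^{2/7}$. The other is whether the bound of Theorem 2 can be attained with the classical NR multipliers update, by letting the weights determine an individual scaling parameter for each constraint.
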